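# A Central Limit Criterion for Degenerate Diffusion and a Characterisation of Gaussian Spread

Claude

*Autonomous unpublished manuscript*

## Abstract

The Degenerate Diffusion Model trains a deterministic generator with a spread divergence at each step. With Gaussian spread noise, its optimal sampler converges to the data distribution. Many other noise densities $k$ give equally valid divergences, and we ask which of them keep this guarantee. For a broad class of symmetric unimodal kernels at a fixed spread level, we show that the sampler converges for every dataset and schedule if and only if the distribution $|\mathcal F\sqrt k|^2$ obeys a central limit theorem. For $k\propto e^{-|y|^\beta}$, this happens exactly when $\beta\ge 1/2$. Below that threshold, one of $N$ training points can be generated with probability at most $N^{-1/(2\beta)+o(1)}$. Among kernels with nowhere vanishing Fourier transform, only the Gaussian converges at all spread levels. With small Cauchy spread, the sampler generates only vertices of the convex hull of a generic dataset.

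## 1 Introduction

Deterministic samplers are widely used in diffusion and flow models (Song et al., 2021; Lipman et al., 2023). Their steps are delta distributions, for which the KL terms of the variational bound are ill-defined. Dolga et al. (2026) resolve this with the spread divergence (Zhang et al., 2020), which adds the same noise to both arguments of each term. They prove that the optimal sampler generates each of $N$ training points with probability tending to $1/N$, whatever the spread noise levels.

Their spread noise is Gaussian, but their variational argument does not need it to be. Laplace and Cauchy noise also give valid divergences, and the objective still equals a spread divergence to the true backward distribution, up to a constant. It is therefore natural to ask which spread noise makes the sampler converge.

Validity of the divergence does not answer this. A deterministic step cannot match the backward distribution, so the divergence never reaches zero, and its minimiser depends on the kernel. Nor is it enough to observe that this minimiser differs from the posterior mean, since a wrong velocity field can still deliver the right final distribution.

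We give exact answers in terms of the generated sample. At a fixed spread level, convergence is equivalent to a central limit theorem for a distribution built from the kernel (Theorem 1). Convergence at all spread levels characterises the Gaussian (Theorem 2). Both rest on a formula for the probability of generating an outlier (Theorem 3). We also describe what is generated in two regimes where convergence fails (Theorems 4 and 5).

## 2 Background

### 2.1 Degenerate Diffusion

Let $q=\sum_n p_n\delta_{x^n}$ have finitely many distinct atoms in $\mathbb R^d$. We call $q$ a *training set* if it has $N\ge2$ atoms of mass $1/N$. Given a schedule $0=\lambda_0<\dots<\lambda_T=1$ with steps $\Delta\lambda_t=\lambda_t-\lambda_{t-1}$, the forward process is $x_t=(1-\lambda_t)x_0+\lambda_t\epsilon$, with $x_0\sim q$ and $\epsilon\sim\mathcal N(0,I)$. Eliminating $\epsilon$ gives
$$x_{t-1}=x_t+\tfrac{\Delta\lambda_t}{\lambda_t}(x_0-x_t).$$
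Any deterministic generator can be written in the same form, with a prediction $m_t$ in place of $x_0$:
$$\hat x_{t-1}=\hat x_t+\tfrac{\Delta\lambda_t}{\lambda_t}\big(m_t(\hat x_t)-\hat x_t\big),\qquad \hat x_T=z\sim\mathcal N(0,I).$$
We call $z$ the *seed*. In the variables $s_t=(1-\lambda_t)/\lambda_t$ and $u_t=\hat x_t/\lambda_t$, the sampler reads
$$u_T=z,\qquad u_{t-1}=u_t+(s_{t-1}-s_t)\,m_t\quad(t\ge2),\qquad \hat x_0=m_1. \tag{1}$$
The posterior probability of $x^n$ at step $t$ is $w_n(s_t,u_t)$, where
$$w_n(s,u)\propto p_n\exp\big(-\|u-sx^n\|^2/2\big).$$

### 2.2 Spread Divergence

At step $t$ we spread by adding $\sigma_t$ times a vector with independent coordinates of density $k$. If $k>0$ and its Fourier transform $\mathcal Fk$ has no zeros, the resulting divergence vanishes only between equal distributions (Zhang et al., 2020).

Throughout the paper we assume that:

- $k=k(0)e^{-V}$ is positive, continuous, even and nonincreasing on $[0,\infty)$;
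- for large $y$, $V$ is continuously differentiable and $yV'(y)=O(V(y))$.

This covers the Gaussian, Laplace, logistic, Cauchy and Student kernels, and $k\propto e^{-|y|^\beta}$ for every $\beta>0$.

### 2.3 Domains of Attraction

By Plancherel's theorem,
$$\nu(d\xi)=\tfrac1{2\pi}\big|\mathcal F\{\sqrt k\}(\xi)\big|^2d\xi$$
is a symmetric probability distribution. Its characteristic function is $1-h$, where
$$h(a)=\tfrac12\int\big(\sqrt{k(y+a)}-\sqrt{k(y)}\big)^2dy.$$
We say that $\nu$ is *attracted* to the symmetric $\alpha$-stable law, $0<\alpha\le2$, if suitably normalised sums of independent draws from $\nu$ converge to that law. The case $\alpha=2$ is the normal law. By a classical theorem (Ibragimov and Linnik, 1971, Section 2.6), this holds if and only if
$$h(\varepsilon a)/h(\varepsilon)\to|a|^\alpha\quad\text{as }\varepsilon\downarrow0,\text{ for every }a. \tag{2}$$
The variance of $\nu$ is one quarter of the Fisher information of $k$.

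## 3 Degenerate Diffusion with General Spread

Let $K(a)=\int k(y)\,(V(y+a)-V(y))\,dy$ be the KL divergence between two copies of $k$ at distance $a$. Writing $\langle\cdot\rangle$ for expectation, the spread objective is
$$L'=\sum_{t=1}^T\Big\langle\sum_{i=1}^dK\big(\tau_t\,[x_0-m_t(x_t)]_i\big)\Big\rangle,\qquad \tau_t=\frac{\Delta\lambda_t}{\lambda_t\sigma_t}. \tag{3}$$

**Lemma 1 (The spread loss).**

*(a) $K$ is finite, even, locally absolutely continuous and strictly increasing on $[0,\infty)$. There is a constant $C$ with $K(2a)\le CK(a)$ for all $a$.*

*(b) $K(a)\sim4h(a)$ as $a\to0$, and $K(a)\asymp V(a)$ as $a\to\infty$.*

*(c) $K(a)/a^2$ has a limit in $(0,\infty]$ as $a\to0$.*

The proof is in Appendix A.

### 3.1 The Optimal Generator

Like Dolga et al. (2026), we study the exact optimum of the objective. At every state,
$$m_t\in\arg\min_m\ \sum_nw_n(s_t,u_t)\sum_iK\big(\tau_t(x^n_i-m_i)\big). \tag{4}$$
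By Lemma 1(a), every minimiser lies in the bounding box of the data. Our results hold for every measurable choice of minimiser.

A *design* specifies a schedule and spread levels for each $T$, with $\max_t\Delta\lambda_t\to0$ as $T\to\infty$. It is *consistent* if the law of $\hat x_0$ converges weakly to $q$ for every training set $q$.

Let $\Psi$ be continuous and positive away from $0$. A design has *limit loss* $\Psi$ if, for every $S$,
$$K(\tau_ta)/K(\tau_t)\to\Psi(a)\quad\text{as }T\to\infty,$$
uniformly over bounded $a$ and over the steps with $s_t\le S$. There are two basic examples.

- If $\sigma_t=\Delta\lambda_t/\lambda_t$, the limit loss is $K/K(1)$.
- If $\max_t\Delta\lambda_t/\sigma_t\to0$ and (2) holds, the limit loss is $|a|^\alpha$. Indeed, $\tau_t\le(1+S)\Delta\lambda_t/\sigma_t\to0$, so Lemma 1(b) gives pointwise convergence, and monotonicity makes it locally uniform.

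### 3.2 When the Sampler Converges

**Theorem 1 (Central limit criterion).** *In any dimension $d$, the following are equivalent.*

*(a) Every design with $\sigma_t\equiv1$ is consistent.*

*(b) Every design with $\max_t\Delta\lambda_t/\sigma_t\to0$ is consistent.*

*(c) $\nu$ is attracted to the normal law.*

Statement (b) includes the linear schedule with $\sigma_t^2=1/(2T)$, which is the choice that gives flow matching in the Gaussian case. Finite Fisher information implies (c), so Laplace and Cauchy spread both converge. It is not necessary, as the case $\beta=1/2$ below shows.

**Corollary 1.** *For $k\propto e^{-|y|^\beta}$, the statements of Theorem 1 hold if and only if $\beta\ge1/2$. For $\beta<1/2$, condition (2) holds with $\alpha=1+2\beta$.*

For $\beta\le2$, the transform $\mathcal Fk$ is a multiple of a symmetric stable density and is positive everywhere. The kernels that fail therefore define valid spread divergences.

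**Theorem 2 (Characterisation of Gaussian spread).** *Suppose that $\mathcal Fk$ has no zeros. Then every design is consistent if and only if $k$ is Gaussian. The hypothesis cannot be dropped: there is a non-Gaussian log-concave kernel for which every design is consistent.*

**Proof sketch.** Under (c) the limit loss is quadratic, so at high noise the sampler follows the flow matching ODE. At low noise it is trapped near a training point, whatever the spread level. If (c) fails, we construct geometric schedules along which the limit loss is not quadratic. Theorem 3 below then gives a training point with the wrong probability. For Theorem 2, the same result forces $K$ to be exactly quadratic, and we recover $V$ from $K$ by deconvolution. Full proofs are in Appendices D and E.

### 3.3 What Is Generated Otherwise

Our counterexamples are training sets made of tight clusters on a line. They embed in any dimension: if the data lie on the first axis, the other coordinates of $m_t$ vanish and the posterior depends only on the first coordinate.

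Let $q^0$ be a distribution on $\mathbb R$ whose masses are multiples of $1/N$. An *$\eta$-splitting* of $q^0$ is a training set obtained by replacing each atom of mass $j/N$ by $j$ distinct points within $\eta$ of it. For an atom $x$ of $q^0$, define
$$\overline P(x)=\lim_{\eta\downarrow0}\ \sup_{\eta\text{-splittings}}\ \limsup_{T\to\infty}\ P\big(x\text{ is the unique atom of }q^0\text{ nearest to }\hat x_0\big).$$
Define $\underline P(x)$ in the same way with $\inf$ and $\liminf$. For a consistent design, both equal the mass of $x$.

**Theorem 3 (Outliers).** *Let the design have limit loss $\Psi$, with $\Psi(v)/v^2\to c\in(0,\infty]$ as $v\to0$. Let $\Psi$ be differentiable at $a>0$, and let $q^0=(1-\frac1N)\delta_0+\frac1N\delta_a$. Then*
$$\lim_{N\to\infty}N\underline P(a)=\lim_{N\to\infty}N\overline P(a)=\kappa:=\frac{\Psi'(a)}{2ca}.$$

The outlier is thus generated with probability about $\kappa/N$. The factor $\kappa$ is the influence function of the estimator with loss $\Psi$ (Hampel, 1974), divided by that of the mean.

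We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$.

**Theorem 4 (Stable limits).** *Let the design have limit loss $|a|^\alpha$ with $1<\alpha<2$, and put $\gamma=1/(\alpha-1)$.*

*(a) For $q^0=(1-p)\delta_0+p\delta_a$, with $a>0$ and $0<p<1$,*
$$\underline P(a)=\overline P(a)=\Phi\left(\frac1{\sqrt\gamma}\,\Phi^{-1}\!\left(\frac{p^\gamma}{p^\gamma+(1-p)^\gamma}\right)\right).$$

*(b) Let $N$ be odd, and let $q^0$ have mass $1/N$ at $\frac12$ and the rest split equally between $-1$ and $1$. Then $\overline P(\frac12)\le N^{-\gamma+o(1)}$ as $N\to\infty$.*

For $k\propto e^{-|y|^\beta}$ with $\beta<1/2$, this applies to every design in Theorem 1(b), with $\gamma=1/(2\beta)$. At $\beta=1/4$, a cluster holding 10% of the data is generated about 5.6% of the time, and the point in (b) has probability at most $N^{-2+o(1)}$.

**Theorem 5 (Collapse to the convex hull).** *Suppose that $K(\tau a)/K(\tau)\to1$ as $\tau\to\infty$ for every $a>0$, and that the design has $\min_t\Delta\lambda_t/\sigma_t\to\infty$. Take a training set in which no two points agree in any coordinate. Then, for almost every seed $z$,*
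$$\hat x_0\to\arg\max_{x^n}\ z^\top x^n\qquad\text{as }T\to\infty.$$

Only vertices of the convex hull are generated, each with probability equal to its normalised exterior angle. In one dimension, the sampler returns the smallest or the largest training point, each with probability $1/2$.

Theorems 3, 4 and 5 are proved in Appendices C, F and G.

**Remarks.** The standard Cauchy kernel has $K(a)=\log(1+a^2/4)$ (Chyzak and Nielsen, 2019), and it shows three different behaviours. It is consistent when $\sigma_t\gg\Delta\lambda_t$. It has $\kappa=1/(1+a^2/4)$ when $\sigma_t=\Delta\lambda_t/\lambda_t$. It collapses to the convex hull when $\sigma_t\ll\Delta\lambda_t$.

All of these statements concern the exact optimum and spread noise with independent coordinates. We prove no rates in $T$.

## 4 Connection to Robust Flow Matching

Objective (3) is flow matching with the squared error on the predicted data point replaced by a coordinatewise loss $K$. The proofs of Theorems 3–5 do not use the fact that $K$ comes from a kernel. Beyond the stated hypotheses, they need only that $K$ is even, continuous, zero at $0$, strictly increasing on $[0,\infty)$, and satisfies $K(2a)\le CK(a)$.

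Taking $\tau_t=1$, they therefore describe the exact optimum of flow matching with robust losses. The Huber loss with threshold $\delta$ multiplies the probability of an outlier at distance $a$ by $\min(1,\delta/a)$. The pseudo-Huber loss multiplies it by $(1+a^2/\delta^2)^{-1/2}$. The loss $|a|^\alpha$, $1<\alpha<2$, gives the probabilities of Theorem 4. These biases persist with infinitely many steps.

## 5 Related Work

The closest work is Dolga et al. (2026), whose convergence theorem is the sufficiency of Gaussian spread in Theorem 2. We borrow their division into high and low noise, and Lemma 2 extends their trapping lemma to general losses and to clusters. Quantitative guarantees for deterministic samplers, such as those of Liang et al. (2025), assume that the denoiser equals or approximates the posterior mean. Zhang et al. (2020) consider non-Gaussian spread, including Laplace noise, and show consistency of estimation when the model contains the truth. A deterministic backward step does not contain it.

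Banerjee et al. (2005) show that, under regularity conditions, only Bregman losses are always minimised by the conditional mean. The analogous characterisation of the normal law goes back to Gauss. Holderrieth et al. (2025, Proposition 2) show that only Bregman losses give the conditional and marginal matching objectives the same gradients. These results concern the learned field. Theorem 2 assumes only that the final distribution is right, and Theorem 1 determines when a non-Bregman spread loss is harmless in the limit.

Non-quadratic losses have been used in diffusion and flow models, including the Huber loss (Moradi and Paynabar, 2025) and the unsquared Euclidean loss, whose optimum is a conditional geometric median (Heilmann and Ochs, 2026). Schofield et al. (2026) note that the $L^1$ optimum leans towards heavier modes, and observe more mode collapse with it. Theorems 3 and 4 quantify effects of this kind. We know of no earlier formulae for these generated probabilities.

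The exponent $1+2\beta$ in Corollary 1 is classical in location estimation for densities with a cusp (Prakasa Rao, 1968; Ibragimov and Has'minskii, 1981). Our contribution is its consequence for the sampler.

## 6 Conclusion

A valid spread divergence does not by itself give a consistent Degenerate Diffusion Model. Validity depends on the zeros of $\mathcal Fk$, whereas convergence at a fixed spread level depends on the tails of $\mathcal F\sqrt k$. Among the kernels we consider with nowhere vanishing $\mathcal Fk$, only the Gaussian allows the spread levels to be chosen freely.

## Use of Large Language Models

The results, proofs and text of this paper were produced by Claude, a language model.

## A Proofs of Lemma 1 and Corollary 1

We use the following fact twice. If $H\ge0$ is continuous, $H(0)=0$ and $\sqrt H$ is subadditive, then
$$\lim_{v\downarrow0}H(v)/v^2=\sup_{a>0}H(a)/a^2. \tag{5}$$
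To see this, put $j=\lfloor a/v\rfloor$ and let $v\downarrow0$ in $\sqrt{H(a)}\le j\sqrt{H(v)}+\sqrt{H(a-jv)}$. This gives $\liminf H(v)/v^2\ge H(a)/a^2$ for each $a$.

Let $f=\sqrt k$. Since $2h(a)=\|f(\cdot+a)-f\|_2^2$, the function $h$ is continuous and positive away from $0$, and $\sqrt h$ is subadditive. Since $f$ has total variation $2f(0)$,
$$h(a)\le\tfrac12f(0)\,\|f(\cdot+a)-f\|_1\le k(0)|a|. \tag{6}$$

*Proof of Lemma 1.* Write $D(y)=V(y+a)-V(y)$ and $k_a=k(\cdot+a)$.

**Tails.** The assumption $yV'=O(V)$ gives $V(2y)\le CV(y)$ beyond some $y_0$. By the mean value theorem,
$$|D(y)|\le|a|\Lambda(y)\quad\text{for }|y|\ge2\max(y_0,|a|),\qquad\Lambda(y)=C'V(y)/|y|.$$
Unimodality gives $k(y)\le1/(2|y|)$, so $V(y)\ge\log|y|-O(1)$. Since $v^je^{-v}$ decreases for large $v$, we get $kV^j=O((\log|y|)^j/|y|)$ for $j=1,2$. Hence $k\Lambda^2$ is integrable at infinity, and $\int_{|y|\ge2a}k\Lambda=O(a^{-1}\log a)$ as $a\to\infty$. In particular, $K$ is finite. It is even because $k$ is.

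**Monotonicity.** For $a>0$, write $D(y)=\int_y^{y+a}dV$. The variation of $V$ on $[y,y+a]$ is locally bounded in $y$, and is at most $a\Lambda(y)$ for large $|y|$. Fubini's theorem therefore applies and gives
$$K(a)=\int_0^adb\int_0^\infty\big[k(x-b)-k(x+b)\big]\,dV(x).$$
The bracket is nonnegative. It is positive at every $x>b$ in the support of $dV$, which is unbounded. So $K$ is locally absolutely continuous and strictly increasing.

**Small $a$.** Since $K$ is even, it equals the symmetrised divergence:
$$K(a)=\tfrac12\int(k-k_a)D=\int\big(\sqrt k-\sqrt{k_a}\big)^2\chi(D),\qquad\chi(D)=\tfrac D2\coth\tfrac D4. \tag{7}$$
Here $\chi\ge2$ and $\chi(D)\to2$ as $D\to0$. On $|y|\le Y$, we have $D\to0$ uniformly as $a\to0$. On $|y|>Y$, the integrand is at most $\frac12(k+k_a)D^2$. For $|a|\le1$, the tail bounds make its integral at most $\epsilon(Y)a^2$, where $\epsilon(Y)\to0$ as $Y\to\infty$. Thus
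$$4h(a)\le K(a)\le(4+o(1))\,h(a)+\epsilon(Y)a^2.$$
By (5), $h(a)/a^2$ has a limit in $(0,\infty]$. This proves $K\sim4h$ and (c).

**Large $a$.** Splitting the definition of $K$ at $|y|=2a$ gives $K(a)\le V(3a)+O(\log a)=O(V(a))$. Restricting (7) to $[0,1]$ gives $K(a)\ge\frac12(k(1)-k(a))(V(a)-V(1))$. Hence $K\asymp V$.

**Doubling.** The ratio $K(2a)/K(a)$ is bounded near $0$ because $h(2a)\le4h(a)$. It is bounded near infinity because $V(2a)\le CV(a)$, and in between by continuity. ∎

*Proof of Corollary 1.* Here $f=Ce^{-|y|^\beta/2}$. If $\beta>1/2$, then $f'\in L^2$ and $\nu$ has finite variance. Otherwise, for $a>0$, write
$$2h(a)=a^{1+2\beta}\int\Big(\frac{f(ay+a)-f(ay)}{a^\beta}\Big)^2dy.$$
The integrand is bounded by $\frac{C^2}4(|y+1|^\beta-|y|^\beta)^2$ and converges to it as $a\to0$. For $\beta<1/2$ this function is integrable, so (2) holds with $\alpha=1+2\beta$.

For $\beta=1/2$, the range $|y|\le2$ contributes $O(1)$ to the integral. Elsewhere the integrand equals $\frac{C^2}{16|y'|}e^{-\sqrt{a|y'|}}$ for some $y'\in[y,y+1]$. The integral is therefore asymptotic to $\frac{C^2}8\log(1/a)$, and (2) holds with $\alpha=2$. ∎

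## B Trapping and Barriers

**Notation.** Let $R$ be an upper bound on the diameter of the data. For any design, $s_1\to\infty$, and the increments $s_{t-1}-s_t$ tend to zero uniformly over the steps with $s_t\le S$. The *first step past $S$* is the largest $t$ with $s_t\ge S$. At that step, $s_t\to S$. The arguments of Appendices B and C also hold along any subsequence of values of $T$.

**Lemma 2 (Trapping).** *Let $x^*$ be an atom of mass $p_*$. Let $A$ be a set of atoms containing $x^*$, all within $\delta$ of it in the maximum norm. Let $E$ be a convex set containing $Q=\{y:\|y-x^*\|_\infty\le2\delta\}$, and suppose that*
$$\|y-x^n\|^2-\|y-x^*\|^2\ge\mu>0\qquad\text{for all }y\in E,\ x^n\notin A.$$
*There is an $S_0$, depending only on $K,\delta,\mu,p_*$ and $R$, such that $s_t\ge S_0$ and $u_t/s_t\in E$ imply $\hat x_0\in Q$.*

*Proof.* By Lemma 1(a), there is a $C_1$ with $K(\tau R)\le C_1K(2\tau\delta)$ for all $\tau>0$. If $u_t/s_t\in E$, the posterior mass outside $A$ is at most $w_*e^{-\mu s_t^2/2}/p_*$. Choose $S_0$ so that this is less than $w_*/C_1$ for $s_t\ge S_0$.

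Suppose that coordinate $i$ of $m_t$ is more than $2\delta$ from $x^*_i$, and replace it by $x^*_i$ in (4). No term from $A$ increases, and the term of $x^*$ falls by at least $w_*K(2\tau_t\delta)$. The other terms rise in total by less than $w_*K(\tau_tR)/C_1$. This contradicts optimality, so $m_t\in Q$.

By (1), $u_{t-1}/s_{t-1}$ is a convex combination of $u_t/s_t$ and $m_t$, so it lies in $E$. Induction gives $\hat x_0=m_1\in Q$. ∎

For all small $\delta$, the lemma applies with $A=\{x^*\}$ and $E=Q$.

**Limits of minimisers.** Suppose that the design has limit loss $\Psi$. For a distribution $q^0$ with atoms $x^n$, let $\mathcal M(s,u)$ be the set of minimisers of $\sum_nw_n(s,u)\sum_i\Psi(x^n_i-m_i)$ over the bounding box of the atoms. Let the data be $q^0$ itself, or $\eta$-splittings of it with $\eta\to0$. If $T\to\infty$ and $(s_t,u_t)\to(s,u)$, then
$$\text{every limit point of }m_t\text{ lies in }\mathcal M(s,u). \tag{8}$$
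This holds because the objectives (4), divided by $K(\tau_t)$, converge locally uniformly, and $m_t$ lies in the bounding box of the data.

**Lemma 3 (Barrier).** *Let $x'<x''$ be the two largest atoms of $q^0$ on $\mathbb R$, and let $(x'+x'')/2<b<x''$. For all sufficiently large $S$, the following holds. Let $B$ be continuous and piecewise $C^1$ on $[0,S+1]$. Suppose that its one-sided derivatives at each $s$ are less than $\min\mathcal M(s,B(s))$, and that $B(s)\ge bs$ on $[S,S+1]$. Then*
$$\underline P(x'')\ge\bar\Phi(B(0)).$$
*The mirror statement holds for the smallest atom.*

*Proof.* **No crossing.** We claim that there is an $\epsilon>0$ with the following property for all small $\eta$ and large $T$: if $s_t\le S$ and $|u_t-B(s_t)|\le\epsilon$, then $m_t$ exceeds $B'$ throughout $[s_t,s_{t-1}]$. Otherwise, a convergent sequence of violations would contradict (8).

Suppose that $u_t-B(s_t)\ge0$. If this gap is at most $\epsilon$, the next step increases it. If it exceeds $\epsilon$, it stays positive, because $m_t$ and $B'$ are bounded and the step is small. Every seed $z\ge B(0)$ therefore has $u_t/s_t\ge b$ at the first step past $S$.

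**Trapping.** Apply Lemma 2 with $A$ the cluster that replaces $x''$, any $x^*\in A$, $\delta=(x''-b)/4$ and $E=[b,\infty)$. For small $\eta$, $y\in E$ and $x^n\notin A$,
$$(y-x^n)^2-(y-x^*)^2\ge(x''-x'-2\eta)(2b-x'-x''-2\eta).$$
So $\mu$ and $S_0$ can be chosen independently of the splitting. For $S\ge S_0$ we obtain $\hat x_0\ge b$, and the nearest atom is $x''$. ∎

**Lipschitz fields.** Suppose that $\mathcal M=\{M\}$ with $M$ locally Lipschitz, and that a solution of $U'=M(s,U)$ has $U(s)/s\to x''$. Then
$$\underline P(x'')\ge\bar\Phi(U(0)), \tag{9}$$
and the mirror statement also holds. Indeed, choose a large $S$ with $U(s)>bs$ on $[S,S+1]$. For small $\epsilon>0$, Lemma 3 applies to the solution of $B'=M(s,B)-\epsilon$ with $B(0)=U(0)$.

## C Proof of Theorem 3 (Outliers)

**Overview.** When the posterior odds of the outlier are small, the sampler moves like the exact flow for a dataset in which the outlier has $\kappa$ times its true weight. We use trajectories of that flow as barriers.

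**Setup.** Let $\omega=1/(N-1)$. We rescale time, writing $s$ for $as$, so that velocities are divided by $a$. The posterior odds of the outlier are then $\rho=\omega e^{su-s^2/2}$. The limiting velocities form the set
$$\mathcal G(\rho)=\arg\min_{g\in[0,1]}\big\{\Psi(ag)+\rho\,\Psi(a-ag)\big\}.$$

**Velocities.** The following hold uniformly over $g\in\mathcal G(\rho)$.

1. $g/\rho\to\kappa$ as $\rho\to0$.
2. $g\to1$ as $\rho\to\infty$.
3. If $\kappa>0$ and $\rho_0>0$, then $g$ is bounded away from zero on $\rho\ge\rho_0$.

For fact 1, put $v=ag$. Comparison with $g=0$ gives $\Psi(v)\le\rho(\Psi(a)-\Psi(a-v))$. Hence $v\to0$, and then $\Psi(v)\le\rho(\Psi'(a)+1)v$. So $v/\rho$ is bounded, and it tends to zero if $c=\infty$. If $c<\infty$, then
$$\rho^{-2}\big[\Psi(\rho r)+\rho\Psi(a-\rho r)-\rho\Psi(a)\big]\to cr^2-\Psi'(a)r$$
uniformly for bounded $r\ge0$. Therefore $v/\rho\to\Psi'(a)/(2c)$.

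For fact 2, comparison with $g=1$ gives $\Psi(a-ag)\le\Psi(a)/\rho$.

For fact 3, use fact 1 to choose $\rho_1<\rho_0$ and a positive $g_1\in\mathcal G(\rho_1)$. Divide the optimality inequalities for $g$ and $g_1$ by $\rho$ and $\rho_1$ respectively, and add them. This gives $\Psi(ag)\ge\Psi(ag_1)>0$.

**Quantile curves.** For $p,\pi\in(0,1)$, define $U=U_{p,\pi}(s)$ by
$$(1-p)\bar\Phi(U)+p\,\bar\Phi(U-s)=\pi. \tag{10}$$
Then $\bar\Phi(U(0))=\pi$, and differentiating gives
$$U'=\frac{\tilde\rho}{1+\tilde\rho},\qquad\tilde\rho=\frac{p\,\phi(U-s)}{(1-p)\phi(U)}=\frac p{1-p}e^{sU-s^2/2}. \tag{11}$$
By (10), $U$ is bounded if $\pi>p$, and $U-s$ is bounded if $\pi<p$. In the next two steps we fix $\epsilon\in(0,\frac12)$ and $\kappa'>0$, and set $p/(1-p)=\kappa'\omega$. Then $\tilde\rho=\kappa'\rho$ along $U$.

**Upper bound.** Take $\kappa'>\kappa$ and $\pi=(1+\epsilon)p$. By (10), $(1-p)\bar\Phi(U)\ge\epsilon p$. For large $N$ we have $U\ge U(0)>0$, so Mills' inequality gives $\phi(U)\ge U(0)\bar\Phi(U)$. Hence
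$$\sup_s\tilde\rho\le\frac{\phi(0)}{\epsilon\,U(0)}\to0\qquad\text{as }N\to\infty.$$
By fact 1, for large $N$ we have $\max\mathcal G(\rho)<U'$ along the whole curve. Since $U$ is bounded, the mirror form of Lemma 3 gives $\underline P(0)\ge1-\pi$. Therefore $\overline P(a)\le(1+\epsilon)p$.

**Lower bound.** We may assume $\kappa>0$. Take $\kappa'<\kappa$ and $\pi=(1-\epsilon)p$. By (10), $U\ge s-C_\epsilon$, where $C_\epsilon=\Phi^{-1}(1-\epsilon)$. Using facts 1–3, choose positive constants $\rho_0,g_0,\rho_2$, independent of $N$, such that:

- $\min\mathcal G(\rho)\ge\kappa'\rho$ for $\rho\le\rho_0$;
- $\min\mathcal G(\rho)>g_0$ for $\rho\ge\rho_0$;
- $\min\mathcal G(\rho)>\frac23$ for $\rho\ge\rho_2$.

Along $U$, the odds start at $\omega$ and tend to infinity. For large $N$, let $s^*$ be the first time at which they equal $\rho_0$. Since $U\le U(0)+s$,
$$\log(\rho_0/\omega)\le s^*U(0)+(s^*)^2/2.$$
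As $U(0)=O(\sqrt{\log N})$, it follows that $s^*\to\infty$.

Let $B$ equal $U$ on $[0,s^*]$. Continue it with slope $g_0$ on $[s^*,s^*+1]$, and with slope $\frac23$ afterwards. Along $B$ we have $(\log\rho)'=B-s+sB'$.

On the second piece, this derivative is at least $g_0s^*-C_\epsilon-1$, which tends to infinity. For large $N$, the odds therefore stay at least $\rho_0$ and exceed $\rho_2$ at $s^*+1$. On the third piece, the derivative is at least $(s+s^*)/3-C_\epsilon-1>0$, so the odds stay above $\rho_2$.

The one-sided derivatives of $B$ are thus less than $\min\mathcal G(\rho)$ everywhere, and $B(s)/s\to\frac23$. Lemma 3 gives $\underline P(a)\ge(1-\epsilon)p$.

**Limit.** In both bounds $Np\to\kappa'$. Let $\epsilon\to0$ and $\kappa'\to\kappa$. ∎

## D Proof of Theorem 1 (Central Limit Criterion)

**Lemma 4.** *A design with limit loss $a^2$ is consistent.*

*Proof.* Here $\mathcal M$ consists of the posterior mean $M=\sum_nw_nx^n$, which is bounded and smooth. Let $U$ solve $U'=M(s,U)$ with $U(0)=z$. The density of $sx_0+\epsilon$ satisfies the continuity equation for $M$, so $U(s)$ has the law of $sx_0+\epsilon$. This is the standard flow matching identity (Lipman et al., 2023).

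Fix $z$ and $S$. By (8), $m_t-M(s_t,u_t)\to0$ uniformly over the steps with $s_t\le S$. So (1) is Euler's method with a vanishing perturbation. By the discrete Grönwall inequality, $u_t\to U(S)$ at the first step past $S$.

Fix a small $\delta$ and take $S$ large enough for Lemma 2. If $\|U(S)/S-x^n\|_\infty<\delta$, then $\|\hat x_0-x^n\|_\infty\le2\delta$ for all large $T$. Fatou's lemma gives
$$\liminf_{T\to\infty}P\big(\|\hat x_0-x^n\|_\infty\le2\delta\big)\ge p_n\,P\big(\|\epsilon\|_\infty<\delta S\big).$$
Let $S\to\infty$. Since the $p_n$ sum to one and $\delta$ is arbitrarily small, weak convergence follows. ∎

Lemma 4 and the second example of Section 3.1 show that (c) implies (b). Clearly (b) implies (a). We now assume that (c) fails and show that (a) fails.

**Choice of scales.** Suppose that $h(l\varepsilon)/h(\varepsilon)\to l^2$ for every integer $l\ge2$. The same would then hold for every positive rational $l$. Since $K\sim4h$ and $K$ is monotone, (2) would follow with $\alpha=2$.

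Subadditivity gives $h(l\varepsilon)\le l^2h(\varepsilon)$. Hence there are an integer $l\ge2$, a constant $L\in[\sqrt l,\,l^2)$ and a sequence $\varepsilon_j\to0$ with
$$h(l\varepsilon_j)\le L\,h(\varepsilon_j). \tag{12}$$
We adjust these scales in the manner of Pólya peaks. By (6), $h(\varepsilon)/\sqrt\varepsilon$ attains its maximum over the set $\{\varepsilon_jl^{-i}:i\ge0\}$. Replace $\varepsilon_j$ by a maximiser. If the maximiser has $i\ge1$, it satisfies (12) with constant $\sqrt l$, so (12) is preserved in every case. In addition,
$$h(l^{-i}\varepsilon_j)\le l^{-i/2}h(\varepsilon_j)\qquad\text{for all }i\ge0.$$

**The limit loss.** By Lemma 1(a), the functions $K(\varepsilon_ja)/K(\varepsilon_j)$ are monotone in $|a|$ and locally uniformly bounded. By Helly's theorem, a subsequence converges pointwise to some $\Psi$. By Lemma 1(b), $\Psi$ is also the limit of $h(\varepsilon_ja)/h(\varepsilon_j)$. Therefore $\sqrt\Psi$ is subadditive, and
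$$\Psi(1)=1,\qquad\Psi(l)<l^2,\qquad\Psi(l^{-i})\le l^{-i/2}.$$
The last bound makes $\Psi$ continuous at $0$, and subadditivity makes it continuous everywhere. The convergence is therefore locally uniform. By (5), $\Psi(v)/v^2\to c\in[1,\infty]$, so $\Psi$ is positive away from $0$.

Since $\Psi$ is monotone, it is differentiable almost everywhere, with $\int_0^l\Psi'\le\Psi(l)<l^2$. Hence $\Psi'(a)<2a$ at some $a>0$. At this point, $\kappa<1$.

**The design.** We may assume that $\varepsilon_j<1$. Choose increasing integers $T_j$ with $(1-\varepsilon_j)^{T_j-1}\le\varepsilon_j$. For $T=T_j$, put $\lambda_t=(1-\varepsilon_j)^{T_j-t}$ for $t\ge1$. For other $T$, use the linear schedule. Take $\sigma_t\equiv1$.

For $T=T_j$, all steps are at most $\varepsilon_j$, and $\tau_t=\varepsilon_j$ for every $t\ge2$. Along this subsequence, the design has limit loss $\Psi$. Theorem 3 then gives $\overline P(a)<1/N$ along the subsequence, for large $N$. So the design is not consistent. ∎

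## E Proof of Theorem 2 (Gaussian Spread)

**Sufficiency.** If $K$ is quadratic, every design has limit loss $a^2$, and Lemma 4 applies. This includes the Gaussian case.

**Necessity.** Take the linear schedule and $\sigma_t=\Delta\lambda_t/\lambda_t$, so that the limit loss is $K/K(1)$. Let $c=\lim_{v\to0}K(v)/v^2$, which exists by Lemma 1(c). Consistency and Theorem 3 give $K'(a)/(2ca)=1$ at every point of differentiability $a>0$. Thus $c<\infty$, and absolute continuity gives $K(a)=ca^2$.

By Lemma 1(b), $V(y)\asymp y^2$ at infinity. So $k$ has all moments and $\mathcal Fk$ is smooth. Now $K=k*V-(k*V)(0)$, and the convolution of $k$ with $cy^2$ is $cy^2$ plus a constant. For a suitable constant $c'$, the function $W=V-cy^2-c'$ therefore satisfies $k*W=0$.

Let $\varphi$ have a smooth, compactly supported Fourier transform. Since $\mathcal Fk$ is smooth and has no zeros, $\varphi=k*\varphi_1$ for a Schwartz function $\varphi_1$. As $W$ grows polynomially, $W*\varphi=(W*k)*\varphi_1=0$. Such $\varphi$ are dense in Schwartz space, so $W=0$ and $k$ is Gaussian.

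**The exception.** For a standard normal $Z$, let $F(b)=\langle\cos(4Z)\,e^{-b\cos4Z}\rangle$. Then $F(0)=e^{-8}$, and $F'(b)\le-e^{-b}/2$ for $b\ge0$. Hence $F$ has a zero $b\in(0,\frac1{100})$.

Put $V(y)=y^2/2+b(\cos4y-1)$. This function is even and strictly convex, and it satisfies the assumptions of Section 2.2. Under the resulting kernel, both $\cos4y$ and $\sin4y$ have mean zero. Therefore $K(a)=a^2/2$, and every design is consistent. ∎

## F Proof of Theorem 4 (Stable Limits)

Let $\psi(x)=\operatorname{sgn}(x)|x|^{\alpha-1}$. The limiting velocity $M$ is the unique zero of $m\mapsto\sum_nw_n\psi(m-x^n)$. On the convex hull of the atoms, this function has slope at least $(\alpha-1)R^{\alpha-2}$. So $M$ is Lipschitz in the weights, and (9) applies.

### F.1 Two Clusters

If $\rho$ denotes the posterior odds of $a$, then $M=a\rho^\gamma/(1+\rho^\gamma)$. Put $p_\gamma=p^\gamma/(p^\gamma+(1-p)^\gamma)$. By (11), the functions
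$$U(s)=\gamma^{-1/2}\,U_{p_\gamma,\pi}\big(a\sqrt\gamma\,s\big)$$
solve $U'=M(s,U)$, with $U(0)=\gamma^{-1/2}\bar\Phi^{-1}(\pi)$. We have $U/s\to a$ if $\pi<p_\gamma$, and $U/s\to0$ if $\pi>p_\gamma$. Apply (9) and its mirror form, and let $\pi\to p_\gamma$ from both sides. ∎

### F.2 A Point Between Two Clusters

**The field.** Let $\omega=2/(N-1)$. Then $M(s,u)=G(su,\,\omega e^{3s^2/8})$, where $G(\ell,r)$ is the zero in $m$ of
$$e^{-\ell}\psi(m+1)+e^{\ell}\psi(m-1)+re^{\ell/2}\psi(m-\tfrac12).$$
We have $G(\ell,0)=\tanh\gamma\ell$. The posterior weight of the middle atom is at most $re^{-|\ell|/2}$, so
$$|G(\ell,r)-\tanh\gamma\ell|\le Cre^{-|\ell|/2}. \tag{13}$$
Since $G(0,0)=0$ is not an atom, the implicit function theorem shows that $G$ is $C^1$ near $(0,0)$.

Fix $\delta\in(0,1)$. Choose $\ell_0\in(0,1)$ such that $\partial_\ell G\ge(1-\delta)\gamma$ whenever $|\ell|\le\ell_0$ and $0\le r\le\ell_0$. Put $S=\sqrt{2(1-\delta)\log(1/\omega)}$. Let $U_\pm$ be the solutions of $U'=M(s,U)$ on $[0,\infty)$ with $U_\pm(S)=\pm\ell_0/S$. We take $N$ large throughout.

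**Before $S$.** For $s\le S$ we have $r\le\omega^{1/4}$. By (13), $M$ has the sign of $u$ on the curves $su=\pm\ell_0$. Solutions therefore cross these curves only outwards, so $|sU_\pm|\le\ell_0$ on $[0,S]$. On this interval,
$$(U_+-U_-)'\ge(1-\delta)\gamma s\,(U_+-U_-).$$
Integrating gives
$$U_+(0)-U_-(0)\le\frac{2\ell_0}S\,\omega^{(1-\delta)^2\gamma}. \tag{14}$$

**After $S$.** Let $W$ be $U_+$ or $-U_-$. Consider the maximal interval starting at $S$ on which $W\ge\max(\ell_0/S,\ s-S-1)$. There the right side of (13) is at most
$$C\omega\,e^{3s^2/8-s(s-S-1)/2}=C\omega\,e^{(S+1)^2/2}e^{-(s-2S-2)^2/8}\le\omega^{\delta/2}e^{-(s-2S-2)^2/8}.$$
Hence $W'\ge c_0:=\frac12\tanh\gamma\ell_0$, and so $sW\ge c_0S(s-S)$. Using (13) again,
$$1-W'\le2e^{-2\gamma c_0S(s-S)}+\omega^{\delta/2}e^{-(s-2S-2)^2/8}.$$
For large $N$, the right side has integral less than $\frac12$ over $[S,\infty)$. Thus $W$ is strictly increasing and $W\ge s-S-\frac12$ on the interval, which must therefore be all of $[S,\infty)$. Since $|M|\le1$, it follows that $U_\pm(s)/s\to\pm1$.

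**Conclusion.** By (9) and its mirror form, $\overline P(\frac12)\le\Phi(U_+(0))-\Phi(U_-(0))$. By (14), this is at most $\omega^{(1-\delta)^2\gamma}$ for large $N$. Since $\delta$ is arbitrary, the result follows. ∎

## G Proof of Theorem 5 (Collapse to the Convex Hull)

**Setup.** For almost every $z$, the maximiser $x^*$ of $z^\top x^n$ is unique. Choose $\zeta,\mu>0$ such that $(z+e)^\top(x^*-x^n)\ge\mu$ whenever $\|e\|\le\zeta$ and $x^n\ne x^*$. Put $e_t=u_t-s_tx^*-z$. Then
$$e_T=0,\qquad e_{t-1}-e_t=(s_{t-1}-s_t)(m_t-x^*).$$
While $\|e_t\|\le\zeta$, every $x^n\neq x^*$ satisfies
$$\log\frac{w_*}{w_n}=s_t(z+e_t)^\top(x^*-x^n)+\tfrac12s_t^2\|x^*-x^n\|^2\ge\mu s_t.$$
Since $m_t$ is bounded, we can choose $s'>0$ such that, for large $T$, the steps with $s_t<s'$ change $e_t$ by at most $\zeta/2$ in total. At any later step with $\|e_t\|\le\zeta$,
$$w_*-\max_{x^n\ne x^*}w_n\ge(1-e^{-\mu s'})/N. \tag{15}$$

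**The minimiser selects $x^*$.** Let $\delta$ be less than half the smallest difference between two training points in any coordinate. The part of (4) belonging to coordinate $i$ is at most $(1-w_*)K(\tau_tR)$ at $x^*_i$.

A value at distance at least $\delta$ from $x^*_i$ is within $\delta$ of at most one other $x^n_i$. The objective at such a value is therefore at least $(1-\max_{x^n\ne x^*}w_n)K(\tau_t\delta)$.

Since $\min_t\tau_t\to\infty$, the ratio $K(\tau_tR)/K(\tau_t\delta)$ tends to $1$ uniformly in $t$. For large $T$, (15) therefore forces $\|m_t-x^*\|_\infty<\delta$.

**Conclusion.** Given $S$, choose $\delta$ so that also $\sqrt d\,\delta(S+1)\le\zeta/2$. For large $T$, induction gives $\|e_t\|\le\zeta$ up to and including the first step past $S$. At that step,
$$\|u_t/s_t-x^*\|\le(\|z\|+\zeta)/S.$$
Taking $S$ large and applying Lemma 2 places $\hat x_0$ in any prescribed neighbourhood of $x^*$ for all large $T$. ∎
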